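# From rankings of a sample to scoring rules: optimal rates for Kendall aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract** Kendall aggregation summarizes several scoring rules by a median, computed in practice on an unlabeled sample. Existing statistical guarantees confine this median to a class of limited complexity. We show that no such class is needed. Take any strict ranking of $n$ i.i.d. instances, possibly chosen after seeing them. Using $n$ further unlabeled instances, a polynomial-time procedure builds a randomized scoring rule whose Kendall correlations with the aggregated rules match the empirical correlations of the ranking. The expected root mean square error is at most $C/\sqrt n$, with a universal constant $C$. Starting from an exact sample median, one thus approaches the best agreement over all scoring rules at the rate $n^{-1/2}$, which is minimax optimal. Randomization can be removed when the distribution has no atoms. Up to a factor $\sqrt{\log n}$, the same transfer holds for every known bounded rank criterion of fixed degree. As a by-product, the maximum acyclic subgraph of a digraph on $N$ vertices can be estimated within $\varepsilon N^2$ from $O(\varepsilon^{-2}\log(1/\varepsilon))$ random vertices, and the maximum cut of a graph from $O(\varepsilon^{-2})$.

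**Keywords** K-partite ranking · Median ranking · Kendall tau · U-statistics · Minimax rates · Sample complexity

## 1 Introduction

Several competing orderings of the same population are often available. Patients may be ranked by different diagnostic scores, and documents by different retrieval models. In K-partite ranking, each pair of ordinal labels gives rise to its own scoring rule. One then looks for a single rule that agrees as much as possible with all of them and applies to instances not seen yet.

Clémençon, Robbiano and Vayatis (2013) proposed to use a median for the probabilistic Kendall $\tau$, and described two ways of computing it from unlabeled data. The first maximizes the empirical agreement over a class of candidate scoring rules. The second aggregates the ranks of the sample directly, which requires no class but orders only that sample. Their consistency theorem concerns the population median in a class containing an optimal rule, an assumption they single out as the most restrictive one. Empirical medians over classes of finite VC dimension are analyzed by Clémençon, Depecker and Vayatis (2013), using the theory of U-processes (Clémençon et al. 2008). Other statistical work on consensus ranking keeps the items fixed and samples the voters (Korba et al. 2017; Clémençon and Irurozki 2026).

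This leaves a basic question open. Can a ranking that was optimized freely on a sample be turned into an equally good scoring rule for the population? Uniform convergence gives no answer, since a rule can fit the sample perfectly and be arbitrary elsewhere. The same question separates score-based ranking from preference-based ranking (Cohen et al. 1999; Ailon and Mohri 2010).

We answer it positively, with no assumption on the distribution or on the aggregated rules. Our procedure replaces the ranked instances, one at a time, by fresh ones, and keeps the rules used to place them. For Kendall aggregation the expected loss is $O(n^{-1/2})$, whatever the dimension and the number of rules, and this order is optimal. For any bounded criterion based on the relative order of a fixed number of instances, it is $O(\sqrt{\log n/n})$.

The general result also bears on the estimation of dense optimization problems from a random subproblem, studied by Goldreich et al. (1998) and Alon et al. (2003). For the maximum cut, the best published sample size that we know of is $O(\varepsilon^{-4})$ (Rudelson and Vershynin 2007; Mathieu and Schudy 2008). Ordering problems are usually reduced to $O(1/\varepsilon)$ levels (Frieze and Kannan 1999), and we know of no better exponent for them. We obtain the optimal exponent 2 for both.

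Section 2 introduces the setting and the criteria, and Sect. 3 describes the procedure. The main results are stated in Sect. 4, together with the steps of the argument. Section 5 draws consequences for sampled optimization and for K-partite ranking. Proofs are collected in the Appendix.

## 2 Scoring rules and rankings of a sample

### 2.1 Probabilistic setup and notations

Let $X_1,\dots,X_n$ be i.i.d. with an arbitrary distribution $\mu$ on $\mathbb R^d$. We write $[q]=\{1,\dots,q\}$ and $\operatorname{sgn}(0)=0$. The letter $C$ denotes universal constants, whose value may change from line to line.

A *scoring rule* is a measurable function $s:\mathbb R^d\to\mathbb R$. A *randomized* scoring rule may also use a random seed, drawn independently for each instance. The seed is omitted from the notation.

A *ranking of the sample* with $q$ levels, $2\le q\le n$, is a random vector $\sigma\in[q]^n$. It may depend on $X_1,\dots,X_n$ in any measurable way. It is *strict* if $q=n$ and $\sigma$ is a permutation.

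### 2.2 Kendall agreement and median scoring rules

Fix scoring rules $s_1,\dots,s_M$. If they were learned from an independent labeled sample, we argue conditionally on that sample. Set

$$\tau(s,s_k)=\mathbb E\big[\operatorname{sgn}(s(X_1)-s(X_2))\operatorname{sgn}(s_k(X_1)-s_k(X_2))\big],$$

$$\widehat\tau_n(\sigma,s_k)=\binom n2^{-1}\sum_{i<j}\operatorname{sgn}(\sigma_i-\sigma_j)\operatorname{sgn}(s_k(X_i)-s_k(X_j)).$$

Breaking the ties of $s$ at random does not change $\tau$. Once this is done, the agreement used by Clémençon, Robbiano and Vayatis (2013) equals $(1+\tau)/2$.

**Definition 1** (Median) Let $\tau(s)$ and $\widehat\tau_n(\sigma)$ be the averages of the two quantities above over $k\in[M]$. The *optimal agreement* is $\tau^*=\sup_s\tau(s)$, where $s$ ranges over all randomized scoring rules. A *sample median* is a strict ranking that maximizes $\widehat\tau_n(\sigma)$.

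The supremum need not be attained for our results to hold.

### 2.3 General rank criteria and examples

**Definition 2** (Rank kernel) Let $2\le r\le n$ and let $\mathcal H$ be a separable real Hilbert space. A *rank kernel* of degree $r$ is a measurable map $h:(\mathbb R^d\times\mathbb R)^r\to\mathcal H$, symmetric in its $r$ arguments $(x_a,t_a)$, such that $\|h\|\le1$ and $h$ depends on $t_1,\dots,t_r$ only through the signs of their differences. Its population and empirical criteria are

$$\Phi(s)=\mathbb E\,h\big((X_a,s(X_a))_{a\le r}\big),\qquad \widehat\Phi_n(\sigma)=\binom nr^{-1}\sum_{A\subset[n],\,|A|=r}h\big((X_j,\sigma_j)_{j\in A}\big).$$

*Kendall kernel.* Take $\mathcal H=\mathbb R^M$ with $\|v\|^2=M^{-1}\sum_kv_k^2$, and

$$h((x,t),(x',t'))=\big(\operatorname{sgn}(t-t')\operatorname{sgn}(s_k(x)-s_k(x'))\big)_{k\le M}.$$

Then $\Phi(s)$ is the vector of the $\tau(s,s_k)$.

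*Preference functions.* Take $h=w(x,x')\operatorname{sgn}(t-t')$, where $w$ is antisymmetric and $|w|\le1$. No transitivity is required.

*Volume under the ROC surface.* For a label $Y\in[K]$, let $\eta_k(x)=\mathbb P\{Y=k\mid X=x\}$ and $p_k=\mathbb P\{Y=k\}>0$. Multiply $\prod_k\eta_k(x_k)$ by the probability that $t_1<\dots<t_K$ after random tie-breaking, and symmetrize. This kernel has degree $K$, and $\Phi(s)=p_1\cdots p_K\,\mathrm{VUS}(s)$.

## 3 From a ranking to a scoring rule

### 3.1 The replacement procedure

A natural attempt is to give each new instance its best level against the ranked sample. This fails in general, because new instances are also compared with each other. For example, take $q=2$, $n$ odd and $h=\mathbb I\{t\ne t'\}$. A balanced ranking has value above $1/2$, but all new instances choose the less populated level, and the resulting rule has value $0$. We therefore let the sample evolve.

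A *configuration* is a list $\mathbf c=(c_1,\dots,c_n)$ with $c_j=(x_j,t_j)\in\mathbb R^d\times[q]$. Write $c_A=(c_j)_{j\in A}$ for $A\subset[n]$. Equip $\mathbb R^q$ with the norm $\|v\|^2=q^{-1}\sum_lv_l^2$, and let $b(t)=(\mathbb I\{t\le l\})_{l\le q}$. Define two elements of $\mathcal H\oplus\mathbb R^q$:

$$T(\mathbf c)=\Bigg(\binom nr^{-1}\sum_{|A|=r}h(c_A),\ \ \frac1n\sum_{j=1}^nb(t_j)\Bigg),$$

$$G_{\mathbf c}(x,t)=\Bigg(r\binom n{r-1}^{-1}\sum_{|A|=r-1}h((x,t),c_A),\ \ b(t)\Bigg).$$

Thus $T$ records the empirical criterion and the distribution function of the levels. To first order, $G_{\mathbf c}(x,t)/n$ is the contribution to $T$ of an instance $x$ placed at level $t$.

> **Replacement procedure**
>
> **Input.** A rank kernel $h$, the sample $X_1,\dots,X_n$ with a ranking $\sigma$, and an independent i.i.d. sample $Z_1,\dots,Z_n$ from $\mu$.
>
> 1. **Initialize.** Set $\mathbf c^0=((X_j,\sigma_j))_{j\le n}$. Draw an independent uniform permutation $(J_1,\dots,J_n)$ of $[n]$.
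>
> 2. **Replace.** For $i=1,\dots,n$, set $D_{i-1}=T(\mathbf c^0)-T(\mathbf c^{i-1})$ and
> $$\varphi_i(x)=\arg\max_{t\in[q]}\ \langle D_{i-1},G_{\mathbf c^{i-1}}(x,t)\rangle,$$
> taking the smallest maximizer. Obtain $\mathbf c^i$ from $\mathbf c^{i-1}$ by replacing entry $J_i$ with $(Z_i,\varphi_i(Z_i))$.
>
> **Output.** The randomized rule $\widehat s(x)=\varphi_I(x)$, where the seed $I$ is uniform on $[n]$.

The choice of $\varphi_i$ is the approachability step of Blackwell (1956), and the output is an online-to-batch conversion (Cesa-Bianchi et al. 2004). Sequential greedy placement, analyzed by martingales, was used for dense cut problems by Mathieu and Schudy (2008).

### 3.2 Practical implementation issues

For the Kendall kernel, the $q$ inner products defining $\varphi_i(x)$ are obtained by cumulative sums in $O(Mn)$ operations. Given the values of the $s_k$, the procedure takes $O(Mn^2)$ operations, and scoring a new instance takes $O(Mn)$. In general, the number of kernel evaluations is polynomial in $n$ for fixed $r$.

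When $\mu$ has no atoms, the seeds can be fixed once and for all. Partition $\mathbb R^d$ into the largest dyadic cubes whose diameter is smaller than $\min_{i\ne j}\|Z_i-Z_j\|$. Draw independent uniform indices $I_Q\in[n]$, one for each cube $Q$, and put $\widetilde s(x)=\varphi_{I_Q}(x)$ for $x\in Q$. The result is an ordinary scoring rule.

**Proposition 1** *If $\mu$ has no atoms, then $\mathbb E\|\Phi(\widetilde s)-\Phi(\widehat s)\|\le4r/\sqrt n$.*

In that case, Theorems 1 and 2 and the upper bound of Theorem 3 below also hold for $\widetilde s$.

## 4 Accuracy of the procedure

### 4.1 Main results

Expectations are taken over both samples and over the randomness used to construct the rule.

**Theorem 1** (Transfer of Kendall agreements) *For every distribution $\mu$, all scoring rules $s_1,\dots,s_M$ and every strict ranking $\sigma$ of the sample, the procedure run with the Kendall kernel satisfies*

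$$\mathbb E\Bigg[\Big(\frac1M\sum_{k=1}^M\big(\tau(\widehat s,s_k)-\widehat\tau_n(\sigma,s_k)\big)^2\Big)^{1/2}\Bigg]\le\frac C{\sqrt n}.$$

**Theorem 2** (Transfer of general criteria) *For every distribution $\mu$, every rank kernel of degree $r$ and every ranking $\sigma$ of the sample with $q$ levels,*

$$\mathbb E\big\|\Phi(\widehat s)-\widehat\Phi_n(\sigma)\big\|\le Cr^{5/2}\sqrt{\frac{\log n}n}.$$

*If $r=2$, the left-hand side is also at most $Cq/\sqrt n$.*

**Theorem 3** (Optimal rate for Kendall aggregation)

1. *Let $\alpha\ge1$, and let $\sigma$ be a strict ranking for which $1-\widehat\tau_n(\sigma)$ is at most $\alpha$ times its minimum over strict rankings. Then*
$$\mathbb E[1-\tau(\widehat s)]\le\alpha(1-\tau^*)+C/\sqrt n.$$
*In particular, a sample median gives $\tau^*-\mathbb E\,\tau(\widehat s)\le C/\sqrt n$.*

2. *There are three scoring rules on $\mathbb R$ with the following property. For every $N\ge1$ and every method that builds a randomized scoring rule $s_N$ from $N$ i.i.d. instances, some distribution with a density gives $\tau^*-\mathbb E\,\tau(s_N)\ge1/(48\sqrt N)$.*

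*Discussion.* The ranking $\sigma$ is arbitrary. It may come from exact optimization, simulated annealing or any other method. The rule $\widehat s$ reproduces its performance, and need not reproduce the individual ranks $\sigma_j$.

Computing a sample median is NP-hard (Hudry 2008). Theorem 3 shows that passing to a scoring rule adds only polynomial work and preserves approximation ratios. In particular, the scheme of Kenyon-Mathieu and Schudy (2007) for weighted tournaments provides any fixed $\alpha>1$ in polynomial time.

### 4.2 From upper envelopes to the main results

The procedure succeeds if a fresh instance, placed at its best level, contributes nearly as much as the instance it replaces. We therefore need a uniform law for the *value* of the best placement. No uniform law is needed for the placement itself.

For a bounded set $\mathcal V\subset\mathbb R^m$, let $\mathcal R(\mathcal V)=\mathbb E\sup_{v\in\mathcal V}\sum_j\epsilon_jv_j$, where the $\epsilon_j$ are independent uniform signs. The key lemma says that the complexity of a maximum along a curve is governed by the length of the curve, whatever the number of its vertices.

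**Lemma 1** (Upper envelopes) *Let $\mathcal V\subset\mathbb R^m$ be nonempty, bounded, convex and symmetric, and let $a,L\ge0$. Let $\mathcal E$ be the set of coordinatewise maxima $\max(u_1,\dots,u_q)$, where*

$$u_1\in a\mathcal V,\qquad u_{t+1}-u_t\in\ell_t\mathcal V,\qquad \ell_t\ge0,\qquad \sum_t\ell_t\le L.$$

*Then $\mathcal R(\mathcal E)\le(a+L)\,\mathcal R(\mathcal V)$.*

Its proof combines the recursion of Lindley (1952) with the layer-by-layer contraction used for neural networks (Bartlett and Mendelson 2002).

For a list $\Lambda$ of between $n$ and $2n$ points, let $\mathcal F(\Lambda)$ be the class of functions

$$\psi(x)=\max_{t\in[q]}\langle y,G_{\mathbf c}(x,t)\rangle,\qquad\|y\|\le1,$$

where $\mathbf c$ assigns arbitrary levels to $n$ different entries of $\Lambda$. Different entries may have equal values.

**Proposition 2** *For every such list and all points $x_1,\dots,x_m$,*

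$$\mathcal R\big(\{(\psi(x_j))_{j\le m}:\psi\in\mathcal F(\Lambda)\}\big)\le\rho\sqrt m.$$

*One may take $\rho=Cr^{5/2}\sqrt{\log n}$ in general, $\rho=13q$ if $r=2$, and $\rho=80$ for the Kendall kernel.*

In the procedure, this class depends on the very instances at which it is evaluated. We handle the dependence by including the ghost sample in $\Lambda$, as is done for data-dependent classes by Cannon et al. (2002).

**Proposition 3** (Stability under replacement) *With $\rho$ as in Proposition 2,*

$$\mathbb E\|T(\mathbf c^n)-T(\mathbf c^0)\|\le\frac{4\rho+7r^2}{\sqrt n}.$$

Every instance of $\mathbf c^n$ was placed by a rule chosen before that instance was drawn. This allows a comparison with the population.

**Proposition 4** (Passage to the population) *Let $U$ be the first component of $T(\mathbf c^n)$. Then*

$$\mathbb E\|U-\Phi(\widehat s)\|\le Cr^{5/2}\sqrt{\frac{\log q}n}.$$

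*For the Kendall kernel and a strict ranking $\sigma$, the bound improves to $C/\sqrt n$.*

The first component of $T(\mathbf c^0)$ is $\widehat\Phi_n(\sigma)$. Theorems 1 and 2 therefore follow from Propositions 2–4 and the triangle inequality.

## 5 Connections with other problems

### 5.1 Estimating optimal values from a sample

Let $h$ be real-valued. Let $\Phi_q^*$ be the supremum of $\Phi$ over randomized rules with values in $[q]$, where $q=\infty$ allows all real values. Let $\widehat\Phi^*_{n,q}$ be the maximum of $\widehat\Phi_n$ over rankings with $\min(q,n)$ levels.

**Corollary 1** *For $2\le q\le\infty$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\big|\widehat\Phi^*_{n,q}-\Phi_q^*\big|\le Cr^{5/2}\sqrt{\frac{\log n}n}+r\sqrt{\frac{2\log(2/\delta)}n}.$$

*If $r=2$ and $q<\infty$, the first term may be replaced by $Cq/\sqrt n$.*

Take $\mu$ uniform on the $N$ vertices of a loopless digraph with adjacency function $w$. If a kernel vanishes whenever two instances coincide, randomization brings no gain, because drawing one score per vertex gives the same expected value. The kernel

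$$w(x,x')\,\mathbb I\{t<t'\}+w(x',x)\,\mathbb I\{t'<t\}$$

therefore has $\Phi_\infty^*$ equal to $2/N^2$ times the largest number of arcs in an acyclic subgraph. For an undirected graph, the kernel $w(x,x')\mathbb I\{t\ne t'\}$ with $q=2$ gives the maximum cut in the same way.

With probability at least $2/3$, the optimum on a random sample thus estimates the first quantity within $\varepsilon N^2$ from $O(\varepsilon^{-2}\log(1/\varepsilon))$ vertices, and the second from $O(\varepsilon^{-2})$ vertices. The exponent cannot be lowered. Complete bipartite graphs, oriented from one side to the other, whose smaller sides have proportions $1/3$ and $1/3+\varepsilon$ have optimal values differing by order $\varepsilon N^2$. Distinguishing them takes order $\varepsilon^{-2}$ independent vertices.

### 5.2 Rank prediction and scoring rule learning

A method that ranks a whole batch may order two instances differently according to the rest of the batch. A scoring rule cannot. The next result bounds what this freedom is worth.

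Given a ranking $\sigma$ of the sample, pick an ordered list of $r$ distinct indices uniformly at random. Let $P_\sigma$ be the joint law of the corresponding instances and of their relative order under $\sigma$, ties included. Let $P_s$ be the analogous law for $r$ i.i.d. instances ordered by $s$.

**Corollary 2** *For every ranking $\sigma$ of the sample, some finite mixture of laws $P_s$ of randomized scoring rules is within total variation distance $Cr^{5/2}\sqrt{\log n/n}$ of $P_\sigma$.*

This is a finite de Finetti theorem in the sense of Diaconis and Freedman (1980), with the additional requirement that every component keeps the marginal $\mu$.

The mixture does not depend on the law of any labels. Suppose that the pairs $(X_j,Y_j)$ are i.i.d. with $K\le n$ ordinal labels, and that the batch is ranked without seeing them. Apply Corollary 2 with $r=K$ to the last example of Sect. 2.3. Given that $K$ randomly picked instances have labels $1,\dots,K$, the probability that they are correctly ordered, after random tie-breaking, is at most

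$$\sup_s\mathrm{VUS}(s)+\frac{CK^{5/2}}{p_1\cdots p_K}\sqrt{\frac{\log n}n}.$$

Randomized scoring rules are thus asymptotically as good as any batch method. No likelihood ratio monotonicity is needed.

## 6 Conclusion

Any ranking of an i.i.d. sample can be converted into a randomized scoring rule with nearly the same value of a given bounded rank criterion of fixed degree. For Kendall aggregation, this removes the need for a class of candidates and gives the minimax rate $n^{-1/2}$.

The procedure must evaluate the kernel on unlabeled instances, so it does not remove the need to control complexity when learning from labels. We do not know whether the factor $\sqrt{\log n}$ in Theorem 2 is necessary. For the optimal value of a uniformly random tournament, it is known not to be (Spencer 1980).

## Appendix: Technical proofs

Besides the inequalities of Doob, McDiarmid and Pinsker, we use three standard facts.

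**(F1)** Applying a 1-Lipschitz function to each coordinate of a set does not increase $\mathcal R$ (Shalev-Shwartz and Ben-David 2014, Lemma 26.9).

**(F2)** Let $S=\sum_id_i$ be a sum of martingale differences in a Hilbert space, with $\|d_i\|\le\beta_i$ for constants satisfying $\sum_i\beta_i^2\le\beta^2$. Then $\mathbb P\{\|S\|\ge u\}\le2e^{-u^2/(2\beta^2)}$ (Pinelis 1994, Theorem 3.5). By a union bound, the expected maximum norm of $N$ such sums is at most $C\beta\sqrt{\log(2N)}$.

**(F3)** For martingale differences in a Hilbert space, $\mathbb E\|\sum_id_i\|^4\le C\,\mathbb E(\sum_i\|d_i\|^2)^2$ (Burkholder 1988).

### A.1 Proof of Proposition 1

For $\mathbf x=(x_1,\dots,x_r)$, put

$$e(\mathbf x)=h\big((x_a,\widetilde s(x_a))_{a\le r}\big)-n^{-r}\sum_{i_1,\dots,i_r}h\big((x_a,\varphi_{i_a}(x_a))_{a\le r}\big).$$

Then $\|e\|\le2$, and $\|\Phi(\widetilde s)-\Phi(\widehat s)\|^2$ is the integral of $\langle e(\mathbf x),e(\mathbf x')\rangle$ with respect to $\mu^{\otimes2r}$. Condition on everything except the $I_Q$. If the $2r$ points lie in distinct cubes, then $e(\mathbf x)$ and $e(\mathbf x')$ are independent and centered. Hence

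$$\mathbb E\|\Phi(\widetilde s)-\Phi(\widehat s)\|^2\le4\binom{2r}2\kappa\le8r^2\kappa,$$

where $\kappa$ is the probability that two fresh instances share a cube.

On that event, their distance is strictly smaller than each of the $\lfloor n/2\rfloor$ distances $\|Z_{2i-1}-Z_{2i}\|$. All these distances are i.i.d., so $\kappa\le1/(\lfloor n/2\rfloor+1)\le2/n$. Jensen's inequality concludes. □

### A.2 Proof of Lemma 1

Let $\gamma:[0,L]\to\mathbb R^m$ follow the polygon $u_1,\dots,u_q$, spending time $\ell_t$ on segment $t$ at constant speed and then remaining at $u_q$. Since $\mathcal V$ is convex and contains $0$, we have $\gamma(z')-\gamma(z)\in(z'-z)\mathcal V$ for $z\le z'$. Each coordinate of $\gamma$ attains its maximum at a vertex.

Fix an integer $B\ge1$, and set

$$v_l=\gamma(lL/B)-\gamma((l-1)L/B)\in(L/B)\mathcal V,\qquad l\in[B].$$

The coordinatewise maximum of $\gamma(0),\gamma(L/B),\dots,\gamma(L)$ equals

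$$u_1+\Big(v_1+\big(v_2+\cdots+(v_B)_+\cdots\big)_+\Big)_+.$$

The functional $\mathcal R$ is additive under sums of sets. By (F1), it does not increase when positive parts are taken. Removing the brackets one at a time, we find that the set of all vectors of this form has Rademacher average at most

$$a\,\mathcal R(\mathcal V)+B\cdot\frac LB\,\mathcal R(\mathcal V).$$

Every element of $\mathcal E$ is within $(L/B)\sup_{v\in\mathcal V}\|v\|_\infty$ of such a vector in each coordinate. Letting $B\to\infty$ proves the lemma. □

### A.3 Proof of Proposition 2

Call *section* a function

$$g(x)=h\big((x,t),(x'_2,t_2),\dots,(x'_r,t_r)\big),$$

where $x'_2,\dots,x'_r$ are entries of $\Lambda$ and the levels are fixed. A section is determined by these entries and by a weak order on $r$ elements. There are therefore at most $(2n)^{r-1}r^r$ sections.

Let $\mathcal V$ be the convex hull of $\pm(1,\dots,1)$ and of the vectors $(\langle y',g(x_j)\rangle)_{j\le m}$, for all sections $g$ and all $\|y'\|\le1$. This set is symmetric, and

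$$\mathcal R(\mathcal V)\le\sqrt m+\mathbb E\max_g\Big\|\sum_j\epsilon_jg(x_j)\Big\|.\tag{1}$$

Fix $\mathbf c$ and $y=(y',y'')$ with $\|y\|\le1$, and put $u_t=(\langle y,G_{\mathbf c}(x_j,t)\rangle)_{j\le m}$. Then $u_1\in(r+1)\mathcal V$.

For each set $A$ of size $r-1$, the section $h((\cdot,t),c_A)$ changes at most $2(r-1)$ times as $t$ increases. Each change contributes an element of $2\mathcal V$, with weight $r/\binom n{r-1}$. The first component of $G_{\mathbf c}$ thus contributes a length of at most $4r(r-1)$ in the sense of Lemma 1. The second component contributes at most $q^{-1}\sum_l|y''_l|\le1$.

Since $(r+1)+4r(r-1)+1\le4r^2$, Lemma 1 bounds the Rademacher average in the proposition by $4r^2\mathcal R(\mathcal V)$.

*General kernels.* By (1), (F2) and $r\le n$, we have $\mathcal R(\mathcal V)\le C\sqrt{mr\log n}$.

*Kendall kernel.* Here

$$\max_g\Big\|\sum_j\epsilon_jg(x_j)\Big\|^2\le\frac1M\sum_{k=1}^M\sup_{z\in\mathbb R}\Big|\sum_j\epsilon_j\operatorname{sgn}(s_k(x_j)-z)\Big|^2.$$

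Once the points are sorted by $s_k$, the inner sum is a suffix sum minus a prefix sum of the signs. By Doob's inequality, the supremum of its absolute value has $L^2$ norm at most $4\sqrt m$. Hence $\mathcal R(\mathcal V)\le5\sqrt m$, which gives $\rho=80$.

*Degree two with $q$ levels.* The identity $\max(u,v)=(u+v)/2+|u-v|/2$ and (F1) show that the Rademacher average of a maximum is at most the sum of the Rademacher averages. It is thus enough to obtain the bound $13\sqrt m$ for each fixed $t$.

Index the sections by an entry of $\Lambda$ and one of three weak orders, so that there are at most $6n$ of them. A configuration uses each entry at most once. Therefore

$$\sup_{\mathbf c,y}\sum_j\epsilon_j\langle y,G_{\mathbf c}(x_j,t)\rangle\le\frac2n\sum_g\Big\|\sum_j\epsilon_jg(x_j)\Big\|+\Big|\sum_j\epsilon_j\Big|.$$

Each norm has expectation at most $\sqrt m$, so the right-hand side has expectation at most $13\sqrt m$. □

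### A.4 Proof of Proposition 3

*One replacement.* Let $\mathbf c'$ be obtained from $\mathbf c$ by replacing $c_j$ with $c'$. The first component of $T$ changes by $r/n$ times the average of $h(c',c_A)-h(c_j,c_A)$ over the sets $A$ of size $r-1$ that avoid $j$. The sets containing $j$ form a fraction $(r-1)/n$ of all sets of size $r-1$. Consequently,

$$\Big\|T(\mathbf c')-T(\mathbf c)-\frac{G_{\mathbf c}(c')-G_{\mathbf c}(c_j)}n\Big\|\le\frac{4r^2}{n^2},\qquad\|T(\mathbf c')-T(\mathbf c)\|\le\frac{3r}n.\tag{2}$$

*A potential.* Put $a=r/\sqrt n$ and $\Psi(D)=(\|D\|^2+a^2)^{1/2}$. Concavity of the square root gives

$$\Psi(D+v)\le\Psi(D)+\frac{\langle D,v\rangle}{\Psi(D)}+\frac{\|v\|^2}{2a}.\tag{3}$$

Write $D_i=T(\mathbf c^0)-T(\mathbf c^i)$ for $0\le i\le n$, and set

$$y_i=\frac{D_{i-1}}{\Psi(D_{i-1})},\qquad\psi_i(x)=\max_t\langle y_i,G_{\mathbf c^{i-1}}(x,t)\rangle.$$

The level $\varphi_i(Z_i)$ attains the maximum defining $\psi_i(Z_i)$. The removed entry is $(X_{J_i},\sigma_{J_i})$, and its inner product is at most $\psi_i(X_{J_i})$. By (2) and (3),

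$$\Psi(D_i)-\Psi(D_{i-1})\le\frac{\psi_i(X_{J_i})-\psi_i(Z_i)}n+\frac{4r^2}{n^2}+\frac{9r^2}{2an^2}.\tag{4}$$

*Symmetrization.* Fix $i$. Let $\mathcal J=[n]\setminus\{J_1,\dots,J_{i-1}\}$ and $m=|\mathcal J|=n-i+1$. Given the ranked sample and the first $i-1$ steps, $\psi_i$ is fixed, $J_i$ is uniform on $\mathcal J$, and $Z_i$ has law $\mu$. If the $X'_j$ are i.i.d. with law $\mu$ and independent of everything else, it follows that

$$\mathbb E[\psi_i(X_{J_i})-\psi_i(Z_i)]=\frac1m\,\mathbb E\sum_{j\in\mathcal J}\big(\psi_i(X_j)-\psi_i(X'_j)\big).$$

Let $\Lambda$ consist of $Z_1,\dots,Z_{i-1}$ and of $X_j,X'_j$ for $j\in\mathcal J$. It has $n+m\le2n$ entries, and $\psi_i\in\mathcal F(\Lambda)$. The last display is therefore at most

$$\frac1m\,\mathbb E\sup_{\psi\in\mathcal F(\Lambda)}\sum_{j\in\mathcal J}\big(\psi(X_j)-\psi(X'_j)\big).$$

This expression no longer involves $\sigma$. Conditionally on $\mathcal J$ and $Z_1,\dots,Z_{i-1}$, exchanging $X_j$ with $X'_j$ changes neither the joint law nor the class $\mathcal F(\Lambda)$. We may thus multiply the summands by independent uniform signs. Splitting the supremum in two and applying Proposition 2 gives

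$$\mathbb E[\psi_i(X_{J_i})-\psi_i(Z_i)]\le\frac{2\rho}{\sqrt m}.$$

Finally, sum (4) over $i$. Since $\Psi(D_0)=a$ and $\sum_{m\le n}m^{-1/2}\le2\sqrt n$,

$$\mathbb E\|D_n\|\le\frac r{\sqrt n}+\frac{4\rho}{\sqrt n}+\frac{4r^2}n+\frac{9r}{2\sqrt n}\le\frac{4\rho+7r^2}{\sqrt n}.\qquad\square$$

### A.5 Proof of Proposition 4

Let $\mathcal B_i$ be the $\sigma$-field generated by the ranked sample, the permutation $(J_1,\dots,J_n)$ and $Z_1,\dots,Z_i$. Put $W_i=(Z_i,\varphi_i(Z_i))$. Its conditional law $\nu_i$ given $\mathcal B_{i-1}$ is the image of $\mu$ under $x\mapsto(x,\varphi_i(x))$. A measure written as an argument of $h$ means that this argument is integrated out. With this convention,

$$U=\binom nr^{-1}\sum_{i_1<\dots<i_r}h(W_{i_1},\dots,W_{i_r}),\qquad\Phi(\widehat s)=n^{-r}\sum_{i_1,\dots,i_r}h(\nu_{i_1},\dots,\nu_{i_r}).$$

Restricting the second average to distinct indices changes it by at most $r^2/n$. Up to this error, telescoping gives $U-\Phi(\widehat s)=\sum_{a=1}^r\Delta_a$, where

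$$\Delta_a=\binom nr^{-1}\sum_{i_1<\dots<i_r}h\big(W_{i_1},\dots,W_{i_{a-1}},\delta_{W_{i_a}}-\nu_{i_a},\nu_{i_{a+1}},\dots,\nu_{i_r}\big).$$

*General kernels.* Fix $a$ and $i_{a+1}<\dots<i_r$. Put $j=i_{a+1}$, or $j=n+1$ if $a=r$. Only $j>a$ contributes. For deterministic $\mathbf x=(x_{a+1},\dots,x_r)$ and $\mathbf t\in[q]^{r-a}$, define

$$S_j(\mathbf x,\mathbf t)=\sum_{i<j}\ \sum_{i_1<\dots<i_{a-1}<i}h\big(W_{i_1},\dots,W_{i_{a-1}},\delta_{W_i}-\nu_i,(x_l,t_l)_{l>a}\big).$$

The outer sum has at most $n$ terms. They are martingale differences of norm at most $2\binom{j-2}{a-1}$.

Every $\nu_i$ has first marginal $\mu$. The fixed indices therefore contribute to $\binom nr\Delta_a$ a term of norm at most

$$\int\max_{\mathbf t}\|S_j(\mathbf x,\mathbf t)\|\,\mu^{\otimes(r-a)}(d\mathbf x).\tag{5}$$

By (F2), the expectation of (5) is at most $C\binom{j-2}{a-1}\sqrt{nr\log q}$.

The sum of $\binom{j-2}{a-1}$ over the fixed indices is $\binom{n-1}{r-1}$. Indeed, adjoining $i_{a+1}-1,\dots,i_r-1$ to a subset of $[j-2]$ of size $a-1$ produces each subset of $[n-1]$ of size $r-1$ exactly once. Since $\binom{n-1}{r-1}=\frac rn\binom nr$, we get $\mathbb E\|\Delta_a\|\le Cr^{3/2}\sqrt{\log q/n}$. Summing over $a$ proves the first assertion.

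*Kendall kernel and strict ranking.* No maximum appears in (5) when $a=2$, so $\mathbb E\|\Delta_2\|\le C/\sqrt n$. For $a=1$, it suffices to show that, for all fixed $j$ and $x$,

$$\mathbb E\max_{t\in[n]}\|S_j(x,t)\|\le C\sqrt n.\tag{6}$$

We first check that the final levels are well spread. Let $F$ be the second component of $T(\mathbf c^n)$, and put $\theta=\max_l|F_l-l/n|$. The second component of $T(\mathbf c^0)$ is $(l/n)_{l\le n}$.

The number $w=n\theta$ is an integer. Suppose that $F_l-l/n=w/n$. Then $l+w\le n$, and since $F$ is nondecreasing, $F_{l+i}-(l+i)/n\ge(w-i)/n$ for $0\le i<w$. A negative deviation is treated in the same way, using the indices $l-i$. In both cases,

$$\|D_n\|^2\ge n^{-3}\sum_{i=1}^wi^2\ge\theta^3/3.$$

Proposition 3 with $\rho=80$ and Jensen's inequality now give

$$\mathbb E\,\theta\le Cn^{-1/3}.\tag{7}$$

Next, let $v(z)=(\operatorname{sgn}(s_k(z)-s_k(x)))_{k\le M}$, so that $\|v(z)\|\le1$. For an interval $H\subset[n]$, set

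$$\xi_i=\mathbb I\{\varphi_i(Z_i)\in H\},\qquad\pi_i=\mathbb E[\xi_i\mid\mathcal B_{i-1}],\qquad n_H=\sum_{i\le n}\xi_i,$$

$$S_H=\sum_{i<j}\big(v(Z_i)\xi_i-\mathbb E[v(Z_i)\xi_i\mid\mathcal B_{i-1}]\big).$$

The $i$th term of $S_H$ has squared norm at most $2\xi_i+2\pi_i$. The partial sums $\Pi_i=\pi_1+\dots+\pi_i$ are predictable, so

$$\mathbb E\,\Pi_n^2\le2\,\mathbb E\sum_i\pi_i\Pi_i=2\,\mathbb E\sum_i\xi_i\Pi_i\le2\,\mathbb E[n_H\Pi_n].$$

By the Cauchy–Schwarz inequality, $\mathbb E\,\Pi_n^2\le4\,\mathbb E\,n_H^2$. Hence (F3) gives $\mathbb E\|S_H\|^4\le C\,\mathbb E\,n_H^2$.

For $1\le2^\ell\le n$, let $\mathcal I_\ell$ be the family of intervals $\{(i-1)2^\ell+1,\dots,i2^\ell\}$ contained in $[n]$. They are disjoint, and each satisfies $n_H\le2^\ell+2n\theta$. Thus $\sum_{H\in\mathcal I_\ell}n_H^2\le n(2^\ell+2n\theta)$. With (7), this yields

$$\mathbb E\max_{H\in\mathcal I_\ell}\|S_H\|\le\Big(\sum_{H\in\mathcal I_\ell}\mathbb E\|S_H\|^4\Big)^{1/4}\le C\big((n2^\ell)^{1/4}+n^{5/12}\big).$$

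For $t,t'\in[n]$, we have

$$\operatorname{sgn}(t'-t)=\mathbb I\{t'\le n\}-\mathbb I\{t'\le t\}-\mathbb I\{t'\le t-1\}.$$

Each initial segment of $[n]$ is a disjoint union of intervals, with at most one from each $\mathcal I_\ell$. Therefore

$$\mathbb E\max_t\|S_j(x,t)\|\le3\sum_\ell\mathbb E\max_{H\in\mathcal I_\ell}\|S_H\|\le C\big(\sqrt n+n^{5/12}\log n\big)\le C\sqrt n.$$

This is (6). □

### A.6 Proof of Theorem 3

*Upper bound.* Fix a randomized rule $s$, and let $\sigma_s$ rank the sample according to $s$, with ties broken at random. Then $\mathbb E\,\widehat\tau_n(\sigma_s)=\tau(s)$. The assumption on $\sigma$ gives $\mathbb E[1-\widehat\tau_n(\sigma)]\le\alpha(1-\tau(s))$, and we may take the infimum over $s$. By Theorem 1 and the Cauchy–Schwarz inequality, $\mathbb E|\tau(\widehat s)-\widehat\tau_n(\sigma)|\le C/\sqrt n$. The first assertion follows.

*Lower bound.* Let $A_j=[j-1,j)$ for $j=1,2,3$, with indices read cyclically. For $k=1,2,3$, let $s_k$ equal $(j-k)\bmod3$ on $A_j$, and $0$ outside $[0,3)$. For each $j$, two of these rules place $A_{j+1}$ above $A_j$, and the third places it below.

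Let $\mu$ be uniform within each $A_j$, with mass $m_j$. For a randomized rule $s$ and independent uniform points $V_j\in A_j$, put

$$v_j=\tfrac12\big(1-\mathbb E\operatorname{sgn}(s(V_{j+1})-s(V_j))\big).$$

These numbers are nonnegative and do not depend on the masses. The three cyclic signs sum to at most $1$, so $v_1+v_2+v_3\ge1$. With $w_j=m_jm_{j+1}$,

$$\tau(s)=\frac23\sum_jw_j(1-2v_j).$$

The rules $s_k$ realize the three unit vectors $v$. It follows that

$$\tau^*-\tau(s)=\frac43\Big(\sum_jw_jv_j-\min_lw_l\Big)\ge\frac43\sum_j\big(w_j-\min_lw_l\big)v_j.$$

Set $\delta=1/(12\sqrt N)$, $a=1/3+2\delta$ and $b=1/3-\delta\ge1/4$. Then $ab-b^2\ge3\delta/4$. For the masses $(b,b,a)$, the deficit is at least $\delta(v_2+v_3)$. For $(a,b,b)$, it is at least $\delta(v_1+v_3)$. The two deficits of any rule therefore sum to at least $\delta$.

The Kullback–Leibler divergence between these two distributions is $(a-b)\log(a/b)\le36\delta^2$. By Pinsker's inequality, the laws of the two samples of size $N$ are at total variation distance less than $1/2$. The two expected deficits of $s_N$ thus sum to at least $\delta/2$, and one of them is at least $\delta/4=1/(48\sqrt N)$. □

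### A.7 Proof of Corollary 1

Any admissible rule $s$ induces a ranking of the sample with at most $\min(q,n)$ levels, whose expected empirical criterion is $\Phi(s)$. Hence $\mathbb E\,\widehat\Phi^*_{n,q}\ge\Phi_q^*$.

Conversely, apply Theorem 2 to a maximizing ranking. The output is admissible, so $\mathbb E\,\widehat\Phi^*_{n,q}$ exceeds $\Phi_q^*$ by at most the bound in that theorem.

Changing one instance changes $\widehat\Phi^*_{n,q}$ by at most $2r/n$. By McDiarmid's inequality, a deviation larger than $u$ from the mean has probability at most $2e^{-nu^2/(2r^2)}$. □

### A.8 Proof of Corollary 2

Under $P_\sigma$ and under each $P_s$, the $r$ instances have law $\mu^{\otimes r}$. All these laws therefore have densities with respect to the product of $\mu^{\otimes r}$ and the counting measure on weak orders. By the Hahn–Banach theorem, the $L^1$ distance from $P_\sigma$ to the convex hull of the $P_s$ equals

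$$\sup_{\|g\|_\infty\le1}\Big(\int g\,dP_\sigma-\sup_s\int g\,dP_s\Big).$$

The laws are invariant under permutations of the $r$ instances, so we may symmetrize $g$. It then becomes a real-valued rank kernel, and the bracket equals $\mathbb E\,\widehat\Phi_n(\sigma)-\sup_s\Phi(s)$. Theorem 2 bounds this by $Cr^{5/2}\sqrt{\log n/n}$. Total variation is half the $L^1$ distance, so some finite mixture satisfies the stated bound. □
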